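\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\ps}{\theta^{\mathrm{PS}}}
\newcommand{\Reg}{\mathrm{Reg}^{\mathrm{PS}}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Performativity Need Not Slow Down Tracking:\\ Minimax Stability Regret under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partially performative prediction, data respond to the deployed model and also drift on their own. The learner is compared with a moving performatively stable point. That point does not minimize the risk, so tracking errors cost at first order, whereas in supervised learning they cost at second order. We show that the first-order cost can be cancelled. With one sample in each of $T$ rounds and a known drift budget $V$, the minimax stability regret in smooth environments of fixed dimension is $\Theta(V^{2/3}T^{1/3})$, the same as without performativity. This holds at any strength of feedback, provided the stable point is unique, interior and nondegenerate. Our algorithm also uses the optimal number of deployments. Retraining on weighted past data cannot attain this rate: it incurs $\Omega(\sqrt{VT})$ even when feedback is weak and the weights are tuned to the environment. Under the usual contraction condition, we determine the dimension-free minimax rate $\Theta(V^{s/3}T^{1-s/3})$ for every smoothness level $s\in[1,2]$.
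\end{abstract}

\section{Introduction}

The population served by a predictive model changes partly because of the model and partly for unrelated reasons. Borrowers adapt to a scoring rule, and their incomes also follow the business cycle. Performative prediction \cite{perdomo} describes the first effect by a map $\D(\theta)$ from models to distributions. Lee and Zrnic \cite{lz} add the second by letting the data in round $t$ follow
\begin{equation}\label{eq:mix}
\D_t(\theta)=(1-\alpha_t)\D(\theta)+\alpha_tP_t,
\end{equation}
where $P_t$ is exogenous. Each round has its own performative risk $\PR_t(\theta)=\E_{Z\sim\D_t(\theta)}\ell(Z,\theta)$ and its own stable point $\ps_t$, a model that is optimal for the distribution it induces. The learner is scored by its \emph{stability regret}
\[
\Reg=\sum_{t=1}^T\big(\E\,\PR_t(\theta_t)-\PR_t(\ps_t)\big).
\]
When feedback is weak enough to make retraining a contraction, and whole distributions are observed, Lee and Zrnic bound this regret in terms of the path length of the stable points. Their bound for one sample per round is much weaker. They ask for matching upper and lower bounds, for results beyond mixtures, and for ways to relax convexity and the contraction condition.

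Behind these questions is a basic one: \emph{does performativity make a drifting environment statistically harder to follow?} There are two reasons to expect so. First, $\ps_t$ is generally not a critical point of $\PR_t$. A learner that trails it by $10^{-2}$ can lose about $10^{-2}$ per round, where a supervised learner would lose about $10^{-4}$. Second, under strong feedback the stable point can repel retraining altogether. We show that in smooth, nondegenerate environments neither effect changes the optimal rate.

\subsection{Our contributions}

Throughout, the learner receives one sample per round and knows a bound $V\in[1,T]$ on the total drift. Our upper bounds apply to general time-varying maps $\D_t$. Our lower bounds use only the mixture \eqref{eq:mix}, with $\alpha_t\equiv1/2$.

\begin{theorem}[Informal]
Suppose that the environment is smooth and that each stable point is unique, interior and nondegenerate. In any fixed dimension and at any strength of feedback, there is an algorithm with
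\[
\Reg=O\big(V^{2/3}T^{1/3}\big)
\]
that changes its model $O(V^{2/3}T^{1/3})$ times in expectation. Both bounds are optimal even without performativity.
\end{theorem}

The algorithm, \emph{compensated SGD}, never estimates the gradient of the performative risk. It keeps the running sum of loss gradients inside a ball, so that time spent behind the stable point is repaid by time spent ahead of it. First-order errors then cancel in every slowly varying direction. The same bound therefore holds for every smooth outcome of deployment that drifts within the budget. An example is the welfare of a subgroup, which the learner need not observe.

The dimension $d$ enters only through a cost per unit of drift that is independent of $T$. This cost is $O(1)$ under contraction, $O(d^2)$ under a global invertibility condition, and $e^{O(d)}$ in general.

Our second result shows that the fast rate needs both smoothness and a departure from retraining.

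\begin{theorem}[Informal]
Under the contraction condition, the dimension-free minimax stability regret at smoothness level $s\in[1,2]$ is
\[
\Theta\big(V^{s/3}T^{1-s/3}\big).
\]
For $s=1$, the setting of \cite{lz}, greedy SGD with a constant step size is optimal. For $s=2$, there is a single environment on which every retraining rule with nonrandom, nonnegative weights has regret $\Omega(\sqrt{VT})$.
\end{theorem}

\subsection{Related work}

The closest work is \cite{lz}, whose model and regret we adopt. Greedy and lazy deployment come from \cite{md}. Cutler, Drusvyatskiy and Harchaoui \cite{cutler} and Wood, Bianchin and Dall'Anese \cite{wood} track drifting stable points by SGD under contraction. The bounds in \cite{cutler} concern distance and excess loss on the frozen equilibrium distribution, so the first-order effect studied here does not arise. Our Proposition~\ref{prop:greedy} is a simple path-length version of their distance bound. Khodadadian \cite{khod} studies drifting affine fixed points.

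Without contraction, computing a stable point is PPAD-hard in general \cite{anag}. Farina and Perdomo \cite{fp1,fp2} avoid this obstacle for a fixed map by allowing mixtures of models. We keep the single-model benchmark and assume nondegeneracy.

Without performativity, variation budgets were studied in \cite{besbes}. The rate $V^{2/3}T^{1/3}$ is classical for total variation denoising \cite{dj,mvdg}. Baby and Wang \cite{bw1,bw2} attain it online, up to logarithms, for squared and strongly convex losses. A squared-error bound of that order, combined with a Lipschitz risk, gives only $V^{1/3}T^{2/3}$ for stability regret. Linear estimators are known to be suboptimal in the worst case \cite{dj,bw1}, because they cannot adapt to the location of jumps. Our retraining lower bound has a different cause: the drift has constant speed and the weights may depend on it.

Several existing ideas go into the algorithm. Keeping gradient sums small is the gradient equilibrium property of \cite{ajt}, and an offline counterpart is the taut string \cite{mvdg}. Adding a steep function of accumulated error to a forecast appears in conformal PID control \cite{act}. We use a potential argument in the style of \cite{mo}, and a step that balances movement against error as in \cite{cgw}. The warm start uses spherical smoothing \cite{fkm} and damped Newton steps \cite{smale}. The goal of one estimate that serves many functionals goes back to the plug-in property of \cite{br}.

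\section{Preliminaries}\label{sec:prelim}

Let $\Theta\subset\R^d$ be compact and convex. The maps $\D_1,\dots,\D_T$ are fixed in advance and unknown. In round $t$ the learner deploys $\theta_t\in\Theta$, observes $Z_t\sim\D_t(\theta_t)$ and computes $g_t=\nabla_\theta\ell(Z_t,\theta_t)$. The conditional mean of $g_t$ is $F_t(\theta_t)$, where
\[
F_t(\theta)=\E_{Z\sim\D_t(\theta)}\nabla_\theta\ell(Z,\theta).
\]
An interior stable point is a zero of $F_t$, and for convex losses every zero is stable. Let $J_t$ be the Jacobian of $F_t$. We use Euclidean and operator norms, write $\|\cdot\|_\infty$ for their suprema over $\Theta$, and denote closed balls by $\Ball(x,r)$.

Fix $L\ge1$ and $s\in(1,2]$. A function is \emph{$s$-smooth} if its derivative has norm at most $L$ and is $(s-1)$-H\"older with constant $L$. We call the environment \emph{$s$-regular} if the following hold for all $t$ and all $\theta\in\Theta$.
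\begin{itemize}
\item[(A1)] $\Theta$ has diameter at most $L$, and $\E_{Z\sim\D_t(\theta)}\|\nabla_\theta\ell(Z,\theta)\|^3\le L^3$.
\item[(A2)] $F_t$ and $\PR_t$ are $s$-smooth.
\item[(A3)] $F_t(\ps_t)=0$, $\ \Ball(\ps_t,1/L)\subseteq\Theta$, and $\|\theta-\ps_t\|\le L\|F_t(\theta)\|$.
\end{itemize}
Condition (A3) says that a nearly stable model is near the stable one. It implies $\|J_t(\ps_t)^{-1}\|\le L$. We do not assume convexity. For a nonconvex loss, $\ps_t$ can be read as the unique zero of $F_t$.

We measure drift by
\[
v_t=\|F_{t+1}-F_t\|_\infty+\|J_{t+1}-J_t\|_\infty+\|\nabla\PR_{t+1}-\nabla\PR_t\|_\infty,
\qquad v_{u:t}=\sum_{i=u}^{t-1}v_i.
\]
By (A3), $\Delta_t:=\|\ps_{t+1}-\ps_t\|\le Lv_t$. In the model \eqref{eq:mix}, suppose that $\nabla_\theta\ell$ and $\nabla^2_\theta\ell$ are Lipschitz in $z$, and that $F$, $J$ and $\nabla\PR$ are bounded for each mixture component. Kantorovich duality then gives
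\[
v_t=O\big(\alpha_t\mathcal W_1(P_t,P_{t+1})+|\alpha_{t+1}-\alpha_t|\big).
\]
This is the quantity that controls the path length in \cite[Proposition 3.4]{lz}.

Either of two further conditions improves the dependence on $d$.
\begin{itemize}
\item[(Mon)] $\ip{F_t(\theta)}{\theta-\ps_t}\ge\|\theta-\ps_t\|^2/L$ for all $t,\theta$.
\item[(Inv)] For some $\kappa\ge1/L$ and all $t,\theta$, the singular values of $J_t(\theta)$ are at least $\kappa$, and $\Theta$ contains $\Ball(0,\,4\|F_t(0)\|/\kappa+1/L)$.
\end{itemize}
The \emph{contraction condition} of \cite{lz} requires that $\ell$ be $\mu$-strongly convex, $\nabla_\theta\ell$ be $\beta_z$-Lipschitz in $z$, and $\D$ be $\epsilon$-sensitive ($\epsilon$-Lipschitz in $\mathcal W_1$), with $\mu'=\mu-(1-\min_t\alpha_t)\epsilon\beta_z>0$. It implies (Mon) for $L\ge1/\mu'$ \cite[proof of Lemma D.1]{lz}.

Condition (Inv) permits strong feedback. Take the squared loss, a constant $\alpha$, and a location family with mean $A\theta$. Then (Inv) holds on a large enough ball whenever $I-(1-\alpha)A$ is invertible and the means of $P_t$ are bounded. This includes $(1-\alpha)A=2I$, where the stable point repels both repeated risk minimization and gradient descent.

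From now on $1\le V\le T$, the letter $C$ denotes constants depending only on $L$ and $s$, and
\[
B=(T/V)^{1/3},\qquad\text{so that}\qquad T/B^s=B^{3-s}V=V^{s/3}T^{1-s/3}.
\]

\section{Retraining under partial performativity}

\subsection{Greedy deploy}

Greedy SGD is the update $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta g_t)$. The following bound needs neither smoothness nor interior stable points.

\begin{proposition}\label{prop:greedy}
Assume (Mon) and (A1), with second moments in place of third. Suppose that each $\PR_t$ is $L$-Lipschitz and $\sum_t\Delta_t\le V$. Then greedy SGD with $\eta=1/(2B^2)$ satisfies $\Reg\le CV^{1/3}T^{2/3}$.
\end{proposition}

The proof is in Appendix~\ref{app:greedy}. If $\Delta_t=O(t^{-b})$ with $b\in(0,1)$, the regret is $O(T^{1-b/3})$. Sublinear regret in this regime was left open in \cite[Remark 4.3]{lz}.

\subsection{The cost of lagging behind}

Let $\ell(z,\theta)=\frac12\|\theta\|^2-\ip z\theta$, which is the squared loss up to a term that does not affect training. A \emph{weighted retraining rule} deploys
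\[
\theta_t=\arg\min_\theta\sum_{u=0}^{t-1}c_{t,u}\,\ell(Z_u,\theta)=\sum_{u=0}^{t-1}c_{t,u}Z_u,
\]
where $Z_0=0$ and each $(c_{t,u})_u$ is a nonrandom probability vector. This covers sliding windows, discounting and ridge penalties. When $\Theta$ contains the data, it also covers greedy and lazy SGD started at $0$, with any nonrandom schedule and step sizes in $[0,1]$.

\begin{theorem}\label{thm:lag}
Let $\epsilon\in(0,1/2]$, and let $V$ be an integer that divides $T$, with $V\le\epsilon T$. There is an environment \eqref{eq:mix} in dimension $V+3$ on which every weighted retraining rule has
\[
\Reg\ge\sqrt{\epsilon VT}/192.
\]
The environment is $2$-regular with $L=10$, is $\epsilon$-sensitive, satisfies the contraction condition, and has $v_{1:T}\le4V$.
\end{theorem}

The proof is in Appendix~\ref{app:lag}. The weights may be chosen with full knowledge of the environment. If $\epsilon$ is set to zero in the construction, a window of length $\lceil B^2\rceil$ has regret $O(V^{2/3}T^{1/3})$. The gap is therefore caused by performativity.

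\section{Compensating for lag under partial performativity}

The starting point is a Taylor expansion:
\begin{equation}\label{eq:idea}
\PR_t(\theta)-\PR_t(\ps_t)=\ip{w_t}{F_t(\theta)}+O(\|\theta-\ps_t\|^s),
\qquad w_t=J_t(\ps_t)^{-\top}\nabla\PR_t(\ps_t).
\end{equation}
The vector $w_t$ is unknown, but for $s=2$ its total variation is $O(V)$. If the partial sums of $g_t$ stay of size $B$, summation by parts bounds the total of the linear terms by $O(BV)$. Plain SGD needs a step size of order $1/B$ to achieve this, and then its variance costs $T/B$. We want the same control of the sums at a variance cost of $T/B^2$.

\subsection{The algorithm}

The algorithm works in \emph{epochs}. Each epoch consists of a \emph{warm start} followed by a \emph{run}. The warm start finds the stable point to constant accuracy, together with a preconditioner $M$ that makes it locally attracting.

\begin{lemma}\label{lem:warm}
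For $s$-regular environments there are constants $r\in(0,1]$, $\rho=r/200$ and $\nu\in(0,\rho/(2L)]$, depending only on $L$ and $s$, and a procedure with the following properties. It takes $N\ge1$ rounds and always returns $(x,M)$ with $\Ball(x,2r)\subseteq\Theta$ and $\|M\|,\|M^{-1}\|\le4L$. Suppose it starts in round $u$ and $v_{u:u+N}\le\nu$. Then, with probability at least $1/2$ given the past, every $t\ge u$ with $v_{u:t}\le\nu$ satisfies
\begin{equation}\label{eq:good}
\|x-\ps_t\|\le\rho,\qquad
\ip{MF_t(\theta)}{\theta-\ps_t}\ge\|\theta-\ps_t\|^2\quad\text{for all }\theta\in\Ball(x,2r).
\end{equation}
One can take $N\le C$ under (Mon), $N\le Cd^2$ under (Inv), and $N\le C^d$ in general.
\end{lemma}

The procedure and its analysis are in Appendix~\ref{app:warm}. To define a run, set $G=4L^2$, $a=600G^2$, $\zeta=1/(70G)$ and $\delta=a/B$. For $S\in\R^d$ let
\[
h(S)=\max\Big\{B-\|S\|,\ \frac a{r+\delta}\Big\},\qquad
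p(S)=-\Big(\frac a{h(S)}-\delta\Big)\frac S{\|S\|},\qquad p(0)=0.
\]
Thus $p(S)=-\delta S/(B-\|S\|)$ until its norm reaches $r$, and its norm stays at $r$ from there on. Near $S=0$ this is SGD with a step size of order $B^{-2}$. The response stiffens as $\|S\|$ approaches $B$.

\paragraph{Compensated SGD.}
A run maintains an anchor $x_t$, a gradient sum $S_t$, and the distance $\Lambda_t$ that the anchor has travelled. Initially these equal $x$, $0$ and $0$. It also keeps a stored pair $(\bar x,\bar S)$, initially $(x,0)$. Write $p_t=p(S_t)$. Round $t$ proceeds as follows.
\begin{enumerate}
\item If $\|S_t-\bar S\|>\zeta h(\bar S)$ or $\|x_t-\bar x\|>\zeta\delta$, replace $(\bar x,\bar S)$ by $(x_t,S_t)$.
\item Deploy $\theta_t=\bar x+p(\bar S)$ and observe $g_t$.
\item Update
\[
S_{t+1}=S_t+Mg_t,\qquad x_{t+1}=x_t+\frac{\|p_t\|}{50B}\,p_t,\qquad
\Lambda_{t+1}=\Lambda_t+\frac{\|p_t\|^2}{50B}.
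\]
\item If $\|S_{t+1}\|>2B$ or $\Lambda_{t+1}>r/4$, end the run and begin a new epoch.
\end{enumerate}
The intended model is $x_t+p_t$, and step 1 serves only to save deployments. The correction $p_t$ repays accumulated error, while the anchor absorbs corrections that persist.

\subsection{Regret guarantee}

\begin{theorem}\label{thm:main}
Let $s\in(1,2]$. In every $s$-regular environment with $v_{1:T}\le V$, compensated SGD satisfies
\[
|\Reg|\le C\big(V^{s/3}T^{1-s/3}+NV\big),
\]
with $N$ as in Lemma~\ref{lem:warm}. Moreover:
\begin{itemize}
\item[(a)] The same bound holds for $\big|\sum_t(\E\,U_t(\theta_t)-U_t(\ps_t))\big|$, for any fixed $s$-smooth functions $U_t:\Theta\to\R$ with $\sum_t\|\nabla U_{t+1}-\nabla U_t\|_\infty\le V$.
\item[(b)] Both $\E\sum_t\|\theta_t-\ps_t\|^2$ and the expected number of model changes are at most $C(V^{2/3}T^{1/3}+NV)$.
\end{itemize}
\end{theorem}

Since $V\le V^{s/3}T^{1-s/3}$, the term $NV$ affects only the constant when $d$ is fixed or (Mon) holds.

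The proof, in Appendix~\ref{app:main}, has two parts. The first shows that a run with a good warm start is likely to last until a constant amount of drift has occurred or $\Omega(B^3)$ rounds have passed. Hence there are $O(V)$ epochs in expectation. The second shows that the stopping rule controls the regret in every run, even one whose warm start failed or whose preconditioner has become wrong. This is why the drift may contain jumps.

\section{Lower bounds under partial performativity}

In this section $c>0$ is an absolute constant, and algorithms may be randomized and may use the entire observation $Z_t$.

\begin{theorem}\label{thm:lower}
Let $s\in[1,2]$, $\epsilon\in(0,1]$ and $d\ge\log_2(6T^2)$. For every algorithm there is an environment \eqref{eq:mix} on which
\[
\Reg\ge c\,\epsilon\,V^{s/3}T^{1-s/3}.
\]
The environment is $\epsilon$-sensitive, has $v_{1:T}\le V$, and satisfies the contraction condition. With $L=10$, it meets the assumptions of Proposition~\ref{prop:greedy} and, if $s>1$, is $s$-regular.
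\end{theorem}

Together with Proposition~\ref{prop:greedy} and Theorem~\ref{thm:main}, this gives the dimension-free minimax rate for every $s\in[1,2]$. The construction places a small well in the risk around each stable point. The samples do not locate these points precisely enough for the learner to enter a well. For $s=2$, no wells are needed.

\begin{proposition}\label{prop:lower}
Fix any $d\ge1$. Consider the environments \eqref{eq:mix} that are $2$-regular with $L=10$ and have a constant map $\D$ and $v_{1:T}\le V$. Every algorithm has worst-case regret at least $cV^{2/3}T^{1/3}$. If it makes at most $H$ model changes in expectation on each of them, where $V\le H\le T/16$, its worst-case regret is also at least $cTV^2/H^2$.
\end{proposition}

The first claim is classical (see \cite{dj,bw1}). The second shows that the optimal regret requires $\Omega(V^{2/3}T^{1/3})$ model changes once $T/V$ exceeds a constant. Both results of this section are proved in Appendix~\ref{app:lower}.

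\section{Conclusion}

In smooth, nondegenerate environments, performativity leaves the optimal rate of tracking unchanged, but it changes which algorithms attain that rate. Averaging past data creates a lag that costs at first order, and compensation removes this cost. For rougher maps, part of the cost is unavoidable, and we have determined how much.

Several questions remain. Our algorithm is tuned with $V$, and we do not know whether this is necessary. The fast rate uses interior stable points, since compensation needs room to overshoot. For $s<2$ our lower bound needs logarithmic dimension, so better rates may be possible in fixed dimension. Finally, our guarantees are in expectation and do not address performative optimality regret.

{\small
\begin{thebibliography}{99}
\bibitem{anag} I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
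\bibitem{act} A. Angelopoulos, E. Cand\`es, R. Tibshirani. Conformal PID control for time series prediction. NeurIPS, 2023.
\bibitem{ajt} A. Angelopoulos, M. Jordan, R. Tibshirani. Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330, 2025.
\bibitem{bw1} D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.
\bibitem{bw2} D. Baby, Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
\bibitem{besbes} O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 2015.
\bibitem{br} P. Bickel, Y. Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Annals of Statistics}, 2003.
\bibitem{cgw} N. Chen, G. Goel, A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. COLT, 2018.
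\bibitem{cutler} J. Cutler, D. Drusvyatskiy, Z. Harchaoui. Stochastic optimization under distributional drift. \emph{JMLR}, 2023.
\bibitem{dj} D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Annals of Statistics}, 1998.
\bibitem{fp1} G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.
\bibitem{fp2} G. Farina, J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.
\bibitem{fkm} A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
\bibitem{khod} S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.
\bibitem{lz} J. Lee, T. Zrnic. Partially performative prediction. arXiv:2606.07890, 2026.
\bibitem{mvdg} E. Mammen, S. van de Geer. Locally adaptive regression splines. \emph{Annals of Statistics}, 1997.
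\bibitem{mo} H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces. COLT, 2014.
\bibitem{md} C. Mendler-D\"unner, J. C. Perdomo, T. Zrnic, M. Hardt. Stochastic optimization for performative prediction. NeurIPS, 2020.
\bibitem{perdomo} J. C. Perdomo, T. Zrnic, C. Mendler-D\"unner, M. Hardt. Performative prediction. ICML, 2020.
\bibitem{smale} S. Smale. A convergent process of price adjustment and global Newton methods. \emph{Journal of Mathematical Economics}, 1976.
\bibitem{wood} K. Wood, G. Bianchin, E. Dall'Anese. Online projected gradient descent for stochastic optimization with decision-dependent distributions. \emph{IEEE Control Systems Letters}, 2022.
\end{thebibliography}}

\appendix

\section{An auxiliary lemma}

The function $h$ is radial, $1$-Lipschitz and nonincreasing in $\|S\|$. Viewing it as a function of the radius, put $\varphi(\lambda)=a/h(\lambda)-\delta\in[0,r]$ and $\Psi(S)=\int_0^{\|S\|}\varphi(\lambda)\,d\lambda$. Then $\nabla\Psi=-p$.

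\begin{lemma}\label{lem:pot}
For all $S,y\in\R^d$:
\begin{itemize}
\item[(i)] $\Psi(S)\ge r(\|S\|-B)_+$;
\item[(ii)] $\|p(S+y)-p(S)\|\le4a\|y\|/h(S)^2$ if $\|y\|\le h(S)/2$;
\item[(iii)] $\ip{p(S)}y\le\Psi(S)-\Psi(S+y)+(2a\|y\|^2+8\|y\|^3)/h(S)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because $\varphi=r$ on $[B,\infty)$.

We have $\varphi(0)=0$ and $0\le\varphi'\le a/h^2$ almost everywhere. Since $h$ is nonincreasing, also $\varphi(\lambda)/\lambda\le a/h(\lambda)^2$. These bound the radial and tangential derivatives of $p$, so its local Lipschitz constant is at most $a/h^2$. If $\|y\|\le h(S)/2$, then $h\ge h(S)/2$ on the segment from $S$ to $S+y$. This proves (ii).

Integrating (ii) gives (iii) when $\|y\|\le h(S)/2$. Otherwise, since $\|p\|\le1$,
\[
\Psi(S+y)-\Psi(S)+\ip{p(S)}y\le2\|y\|\le8\|y\|^3/h(S)^2.\qedhere
\]
\end{proof}

\section{Proofs for retraining}

\subsection{Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}

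Let $\chi_t=(\E\|\theta_t-\ps_t\|^2)^{1/2}$. Nonexpansiveness of the projection, (Mon) and Minkowski's inequality give
\[
\chi_{t+1}\le\phi(\chi_t)+\Delta_t,\qquad\phi(\chi)=\sqrt{(1-2\eta/L)\chi^2+\eta^2L^2}.
\]
The function $\phi$ is nondecreasing and $(1-\eta/L)$-Lipschitz, and it fixes $\chi_*=\sqrt{\eta L^3/2}$. Hence
\[
(\chi_{t+1}-\chi_*)_+\le(1-\eta/L)(\chi_t-\chi_*)_++\Delta_t.
\]
Summing gives $\sum_t\chi_t\le T\chi_*+(L/\eta)(L+V)\le C(T/B+B^2V)$. Finally, $\Reg\le L\sum_t\chi_t$. \qed

\subsection{Proof of Theorem~\ref{thm:lag}}\label{app:lag}

Let $b_0,\dots,b_{V+2}$ be an orthonormal basis and $\Theta=\Ball(0,4)$. Define $A$ by $Ab_0=Ab_1=0$ and $Ab_{i+1}=b_i$ for $i\ge1$. Put $n=T/V\ge1/\epsilon$. For $t=(k-1)n+j$ with $1\le j\le n$, set
\[
\lambda=j/n,\qquad m_t=(1-\lambda)b_k+\lambda b_{k+1}.
\]
Let $\D(\theta)$ be uniform on $\{\epsilon A\theta\pm b_0\}$, let $P_t$ be uniform on $\{(2I-\epsilon A)m_t\pm b_0\}$, and let $\alpha_t=1/2$. All data lie in $\Theta$.

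The mean of $\D_t(\theta)$ is $m_t+\frac\epsilon2A(\theta-m_t)$. Thus $F_t(\theta)=(I-\frac\epsilon2A)(\theta-m_t)$ and $\ps_t=m_t$. Regularity and contraction follow from $\|A\|=1$, and $v_t\le2\cdot\frac54\cdot\sqrt2/n\le4/n$. With $e=\theta-m_t$,
\begin{equation}\label{eq:lag}
\PR_t(\theta)-\PR_t(m_t)=\tfrac12\|e\|^2-\tfrac\epsilon2\ip{m_t+e}{Ae}
\ge\tfrac14\|e\|^2-\tfrac\epsilon2\ip{(1-\lambda)b_{k+1}+\lambda b_{k+2}}e.
\end{equation}

Fix $t$. By induction on $u\le t$, the coordinates of $\E\theta_u$ and $\E Z_u$ with index at least $k+2$ vanish. Consequently $\E\ip{Z_u}{b_{k+1}}=(j-(t-u))_+/n$ for $0\le u<t$. Define the average lag
\[
\tau=\sum_{u=0}^{t-1}c_{t,u}\min\{j,t-u\}\ge1.
\]
The $b_0$-coordinates of $Z_1,Z_2,\dots$ are independent signs. By \eqref{eq:lag}, the expected regret of round $t$ is therefore at least
\[
\frac14\sum_{u\ge1}c_{t,u}^2+\frac{\epsilon(1-\lambda)\tau}{2n}\ \ge0.
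\]

At least a third of the rounds have $\lambda\in[1/4,3/4]$. Consider one of them. If $\tau\ge j/2$, the bound is at least $\epsilon/64\ge\sqrt{\epsilon/n}/64$. Otherwise, Markov's inequality places half of the weight on indices with $t-u\le2\tau<j$. Then $\sum_{u\ge1}c_{t,u}^2\ge1/(8\tau)$, and the bound is at least
\[
\frac1{32\tau}+\frac{\epsilon\tau}{8n}\ge\frac18\sqrt{\epsilon/n}.
\]
Summing gives $\Reg\ge T\sqrt{\epsilon/n}/192$. \qed

\section{Proofs for compensated SGD}\label{app:main}

Let $\T$ be the set of rounds that belong to runs, and let $K$ be the number of epochs. We call a quantity \emph{predictable} if it is determined before $Z_t$ is drawn, and write $\E_t$ for the corresponding conditional expectation. The event $t\in\T$ is predictable. For $t\in\T$ put
\[
y_t=Mg_t,\qquad q_t=\|p_t\|+\delta=a/h(S_t).
\]
Then $\E_t\|y_t\|^3\le G^3$.

In every round of a run, $\|S_t\|\le2B$ and $\|x_t-x\|\le r/4$. Hence $x_t$, $x_t+p_t$ and $\theta_t$ lie in $\Ball(x,2r)\subseteq\Theta$. Even after the last update, $\Lambda\le r/4+r^2/50\le r/3$. After step 1 we have $h(S_t)\le\frac32h(\bar S)$, so Lemma~\ref{lem:pot}(ii) gives
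\begin{equation}\label{eq:lazy}
\|\theta_t-x_t-p_t\|\le\zeta\delta+\frac{4a\zeta}{h(\bar S)}\le7\zeta q_t,
\qquad\text{and hence}\qquad\|\theta_t-x_t\|\le2q_t.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:warm}}\label{app:warm}

Choose $r\le1/(3L)$ with $L(2r)^{s-1}\le1/(20L)$. Set $\varepsilon=\rho/(8L)$ and
\[
\nu=\min\{1/(20L),\ \varepsilon/32,\ \rho^2/(48L^2)\}.
\]
The procedure has a fixed length $N$ and idles if it finishes early. It returns a default output if an instruction is undefined, a query would leave $\Theta$, a step limit is exceeded, or its output violates the required bounds. The default is $M=I$ and a fixed $x$ with $\Ball(x,2r)\subseteq\Theta$, which exists by (A3).

Assume $v_{u:u+N}\le\nu$, and write $F=F_u$, $J=J_u$ and $\theta^\star=\ps_u$. We use two estimators at a point $\theta$. The first, $\hat F$, averages $m$ gradients observed at $\theta$. The second deploys $\theta+r\xi_t$ for $m$ independent uniform unit vectors $\xi_t$, and lets $\hat J$ be the average of $(d/r)g_t\xi_t^\top$. By the divergence theorem, the mean of such a term is the average of $J_t$ over $\Ball(\theta,r)$. Chebyshev's inequality, in Frobenius norm for $\hat J$, shows that each of the bounds
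\begin{equation}\label{eq:est}
\|\hat F-F(\theta)\|\le\nu+\frac L{\sqrt{m\beta}},\qquad
\|\hat J-J(\theta)\|\le\frac1{10L}+\frac{dL}{r\sqrt{m\beta}}
\end{equation}
holds with conditional probability at least $1-\beta$.

\paragraph{Locating the stable point.}
We first find $x$ such that $\|x-\theta^\star\|\le\rho/2$ with probability at least $3/4$. Since $L\nu\le\rho/2$, this gives the first part of \eqref{eq:good}. It also gives $\Ball(x,2r)\subseteq\Theta$.

\emph{Under (Mon)}, run projected SGD with a step size $\eta\le1/2$. Then
\[
\E\|\theta_{t+1}-\theta^\star\|^2\le(1-2\eta/L)\,\E\|\theta_t-\theta^\star\|^2+2\eta\nu L+\eta^2L^2.
\]
After $m$ steps the mean squared error is at most $(1-2\eta/L)^mL^2+\nu L^2+\eta L^3/2$. This is at most $\rho^2/16$ for suitable constants $\eta$ and $m$. Markov's inequality finishes this case.

\emph{In general}, take an $(\varepsilon/L)$-net of $\Theta$ with at most $C^d$ points. By \eqref{eq:est} and a union bound, $C^d$ rounds suffice to estimate $F$ within $\varepsilon$ at all of them, with probability $3/4$. The point $x$ with the smallest estimated norm has $\|F(x)\|\le3\varepsilon$. By (A3), $\|x-\theta^\star\|\le\rho/2$.

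\emph{Under (Inv)}, fix a constant $\eta\le\min\{\varepsilon,1/(2L^2)\}$ with $L(2\eta L)^s\le\eta/4$. Start at $x=0$. Compute $\hat F$ and $\hat J$ at $x$, stop if $\|\hat F\|\le2\varepsilon$, and otherwise move to
\[
x^+=x-\eta\hat J^{-1}\hat F/\|\hat F\|.
\]
Allow at most $2L/\eta$ moves. With $m=Cd^2$, all estimates satisfy $\|\hat F-F(x)\|\le\varepsilon/16$ and $\|\hat J-J(x)\|\le\kappa/9$, with probability $3/4$. On this event each move has length at most $2\eta/\kappa\le1/L$, and
\[
\|J(x)\hat J^{-1}-I\|\le\frac18,\qquad
\Big\|\frac{\hat F}{\|\hat F\|}-\frac{F(x)}{\|F(x)\|}\Big\|\le\frac1{16},\qquad\|F(x)\|\ge\eta.
\]
The Taylor remainder is at most $\eta/4$, so $\|F(x^+)\|\le\|F(x)\|-\eta/2$. By induction, after $k$ moves we have $k\eta/2\le\|F(0)\|\le L$ and $\|x\|\le4\|F(0)\|/\kappa$. Thus $\Ball(x,1/L)\subseteq\Theta$, and the next probes and move are feasible. The method stops within the step limit, at a point with $\|F(x)\|\le3\varepsilon$. Again (A3) applies.

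\paragraph{Choosing the preconditioner.}
Under (Mon), take $M=LI$. Otherwise compute $\hat J$ at $x$ with $m=Cd^2$ and take $M=2\hat J^{-1}$. With conditional probability $3/4$ we have $\|\hat J-J(x)\|\le3/(20L)$. In that case
\[
\|\hat J-J_t(\theta)\|\le1/(4L)\qquad\text{whenever }\theta\in\Ball(x,2r)\text{ and }v_{u:t}\le\nu.
\]
Taking $t=u$ and $\theta=\theta^\star$ gives $\|M\|,\|M^{-1}\|\le4L$. For $\theta\in\Ball(x,2r)$, write $F_t(\theta)=\bar J(\theta-\ps_t)$, where $\bar J$ is the average of $J_t$ along the segment. Then $\|M\bar J-2I\|\le\|M\|\,\|\bar J-\hat J\|\le1$. This proves the second part of \eqref{eq:good}. \qed

\subsection{The number of epochs}

\begin{lemma}\label{lem:epochs}
$\E K\le CV$.
\end{lemma}

\begin{proof}
Let $n=\lfloor rB/\delta^2\rfloor=\lfloor rB^3/a^2\rfloor$. For an epoch that starts in round $u$, let $t_1$ be the largest $t\le\min\{u+n,T\}$ with $v_{u:t}\le\nu$. Call the epoch \emph{long} if it contains round $t_1$. If a long epoch is followed by one starting in round $u'$, then $u'-u\ge n+1$ or $v_{u:u'}>\nu$. So there are at most
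\[
1+\frac{a^2T}{rB^3}+\frac V\nu\le CV
\]
long epochs. It suffices to show that each epoch is long with probability at least $1/4$, given the past.

Put $t_0=u+N$. If $t_1<t_0$, the warm start already contains $t_1$. Otherwise \eqref{eq:good} holds with probability at least $1/2$. Condition on a warm start for which it holds. We show that step 4 ends the run by round $t_1$ with probability at most $1/2$.

Let $\tau$ be the smaller of $t_1$ and the last round of the run. All sums below are over $t_0\le t\le\tau$. They have at most $n$ terms, and the event $t\le\tau$ is predictable. Write
\[
f_t=x_t-\ps_t,\quad e_t=f_t+p_t,\quad\Lambda=\Lambda_{\tau+1}=\frac{\sum\|p_t\|^2}{50B},\quad X=(\|S_{\tau+1}\|-B)_+.
\]
The stable point travels a distance of at most $L\nu\le\rho$ in these rounds.

\emph{An upper bound on the error.} Apply \eqref{eq:good} at $x_t+p_t$. Since $MF_t$ is $G$-Lipschitz and $7G\zeta=1/10$, inequality \eqref{eq:lazy} gives
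\[
\E_t\ip{y_t}{e_t}\ge\|e_t\|^2-\frac{q_t\|e_t\|}{10}\ge\frac12\|e_t\|^2-\frac{q_t^2}{200}.
\]
Lemma~\ref{lem:pot}(iii) and $(2aG^2+8G^3)/a^2\le1/200$ give
\[
\E_t\ip{y_t}{p_t}\le\Psi(S_t)-\E_t\Psi(S_{t+1})+\frac{q_t^2}{200}.
\]
Both $\|f_\tau\|$ and the total variation of $(f_t)$ are at most $\Lambda+\rho\le r/2$. Summation by parts therefore gives
\[
\sum\ip{y_t}{f_t}=\ip{S_{\tau+1}}{f_\tau}-\sum_{t>t_0}\ip{S_t}{f_t-f_{t-1}}
\le3B(\Lambda+\rho)+\frac r2X.
\]
Also, $\Psi(S_{\tau+1})\ge rX$ and $\sum q_t^2/100\le B\Lambda+n\delta^2/50\le B\Lambda+rB/50$. Combining these bounds,
\begin{equation}\label{eq:up}
\frac12\E\sum\|e_t\|^2+\frac r2\E X\le4B\,\E\Lambda+3B\rho+\frac{rB}{50}.
\end{equation}

\emph{A lower bound on the error.} Put $\beta_t=\|p_t\|/(50B)\le1$. Then $x_{t+1}-\ps_t=(1-\beta_t)f_t+\beta_te_t$. Since $\|f_t\|\ge\|p_t\|-\|e_t\|$,
\[
\|x_{t+1}-\ps_t\|\le\|f_t\|-\beta_t(\|p_t\|-2\|e_t\|)
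\le\|f_t\|-\frac{\frac12\|p_t\|^2-2\|e_t\|^2}{50B}.
\]
Sum this inequality, using $\|f_{t_0}\|\le\rho$ and the bound on the movement of the stable point. We obtain $\Lambda/2\le2\rho+\sum\|e_t\|^2/(25B)$, and hence
\begin{equation}\label{eq:down}
\frac12\sum\|e_t\|^2\ge6B\Lambda-25B\rho.
\end{equation}

Together, \eqref{eq:up} and \eqref{eq:down} yield
\[
\E\Big[2B\Lambda+\frac r2X\Big]\le28B\rho+\frac{rB}{50}=0.16\,rB.
\]
The bracket is nonnegative, and it is at least $rB/2$ if step 4 ends the run in round $\tau$. That event therefore has probability at most $0.32$.
\end{proof}

\subsection{Cancellation of linear terms}

The next lemma covers all runs, including those for which \eqref{eq:good} fails.

\begin{lemma}\label{lem:cancel}
Let $(w_t)_{t\in\T}$ be predictable vectors with $\|w_t\|\le L^2$. Let $W$ be the sum of $\|w_t-w_{t-1}\|$ over consecutive rounds of the same run. Then
\[
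\Big|\E\sum_{t\in\T}\ip{w_t}{F_t(\theta_t)}\Big|\le CB(V+\E W).
\]
\end{lemma}

\begin{proof}
By predictability we may replace $F_t(\theta_t)$ by $g_t=M^{-1}(S_{t+1}-S_t)$. On a run with last round $\tau$, summation by parts gives
\[
\Big|\sum\ip{w_t}{g_t}\Big|\le4L\Big(L^2\|S_{\tau+1}\|+2B\sum\|w_t-w_{t-1}\|\Big).
\]
Moreover, $\|S_{\tau+1}\|\le2B+\|y_\tau\|\le3B+\|y_\tau\|^3/B^2$. The expected sum of these final norms over all runs is at most
\[
3B\,\E K+B^{-2}\,\E\sum_{t\in\T}\|y_t\|^3\le3B\,\E K+G^3T/B^2\le CBV.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Warm starts occupy at most $N\,\E K\le CNV$ rounds in expectation. Each such round contributes at most $C$ to each quantity in the theorem. It remains to treat the rounds in $\T$.

\paragraph{Tracking error.}
Each run has $\sum\|p_t\|^2\le50B$. Therefore
\begin{equation}\label{eq:q}
\E\sum_{t\in\T}q_t^2\le100B\,\E K+2T\delta^2\le CBV.
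\end{equation}
Apply Lemma~\ref{lem:cancel} with $w_t=F_t(x_t)$, for which $W\le V+LK$. By \eqref{eq:lazy},
\[
\|F_t(\theta_t)\|^2\le2\ip{w_t}{F_t(\theta_t)}+\|F_t(\theta_t)-w_t\|^2
\le2\ip{w_t}{F_t(\theta_t)}+4L^2q_t^2.
\]
It follows that
\begin{equation}\label{eq:F}
\E\sum_{t\in\T}\|F_t(\theta_t)\|^2\le CBV.
\end{equation}
Condition (A3) turns this into the tracking bound in (b).

\paragraph{Regret.}
We prove (a), which contains the regret bound as the case $U_t=\PR_t$. As in \eqref{eq:idea}, let
\[
w_t^\circ=J_t(\ps_t)^{-\top}\nabla U_t(\ps_t),\qquad\text{so that}\qquad\|w_t^\circ\|\le L^2.
\]
Expanding both $U_t$ and $F_t$ at $\ps_t$, and then using (A3),
\begin{equation}\label{eq:taylor}
\big|U_t(\theta)-U_t(\ps_t)-\ip{w_t^\circ}{F_t(\theta)}\big|\le2L^3\|\theta-\ps_t\|^s\le C\|F_t(\theta)\|^s.
\end{equation}

Let $\bar v_t=v_t+\|\nabla U_{t+1}-\nabla U_t\|_\infty$, so that $\bar v_{1:T}\le2V$. Between rounds $u$ and $t$, both $J_t(\ps_t)$ and $\nabla U_t(\ps_t)$ change by at most $\bar v_{u:t}+L(L\bar v_{u:t})^{s-1}$. Since the inverse Jacobians and the vectors $w_t^\circ$ are bounded,
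\[
\|w_t^\circ-w_u^\circ\|\le C\,\bar v_{u:t}^{\,s-1}.
\]
We approximate $w_t^\circ$ by a piecewise constant sequence. Put $u_1=1$, and let $u_{i+1}$ be the first $t$ with $\bar v_{u_i:t}>1/B$. Set $w_t=w_{u_i}^\circ$ for the latest $u_i\le t$. Then $\|w_t-w_t^\circ\|\le CB^{1-s}$. A jump of $w_t$ follows a drift $\omega>1/B$ and has size at most $C\omega^{s-1}\le CB^{2-s}\omega$. Hence $W\le CB^{2-s}V$, and Lemma~\ref{lem:cancel} gives
\[
\Big|\E\sum_{t\in\T}\ip{w_t}{F_t(\theta_t)}\Big|\le CB^{3-s}V.
\]
By \eqref{eq:taylor}, the remaining error in round $t$ is at most
\[
C\big(B^{1-s}\|F_t(\theta_t)\|+\|F_t(\theta_t)\|^s\big)\le CB^{-s}\big(1+B^2\|F_t(\theta_t)\|^2\big).
\]
By \eqref{eq:F}, its expected sum is at most $C(T/B^s+B^{3-s}V)$. This proves (a).

\paragraph{Model changes.}
Apart from the first round of each run, the model changes only through step 1. The anchor travels at most $r$ per run, so the test on $x_t$ fires at most $Kr/(\zeta\delta)\le CBK$ times.

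For the test on $S_t$, let $\bar S$ be the stored value used in round $t$, and define
\[
Q_t=\frac{\|S_{t+1}-\bar S\|^2-\|S_t-\bar S\|^2}{h(\bar S)^2}.
\]
Over the rounds that share one stored pair, these terms telescope to a nonnegative number. That number exceeds $\zeta^2$ if the test on $S_t$ ends the stretch. So this test fires at most $\zeta^{-2}\sum_{t\in\T}Q_t$ times. Since $\|S_t-\bar S\|\le\zeta h(\bar S)$ and $1/h(\bar S)\le3q_t/(2a)$,
\[
\E_tQ_t\le\frac{8\zeta L\|F_t(\theta_t)\|}{h(\bar S)}+\frac{G^2}{h(\bar S)^2}
\le C\big(\|F_t(\theta_t)\|^2+q_t^2\big).
\]
Now \eqref{eq:q}, \eqref{eq:F} and Lemma~\ref{lem:epochs} complete the proof of (b). \qed

\section{Proofs for the lower bounds}\label{app:lower}

Both proofs use $\Theta=\Ball(0,1)$, $\alpha_t=1/2$, data $z=(y,y')\in\R^d\times\R$, and the loss $\ell(z,\theta)=\frac12\|\theta-y\|^2+y'$. The distribution $\D(\theta)$ is the point mass at $(0,\psi(\theta))$. Under $P_t$, we have $y'=0$ and $y$ is Gaussian with mean $2m$, where $m$ depends on $t$. Then $F_t(\theta)=\theta-m$, $\ps_t=m$, $v_t=2\Delta_t$, and
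\begin{equation}\label{eq:excess}
\PR_t(\theta)-\PR_t(m)=\tfrac12\|\theta-m\|^2+\tfrac12\big(\psi(\theta)-\psi(m)\big).
\end{equation}
Put $\sigma=1/(4B)$ and divide time into blocks of length $n=\lceil\sigma^{-2}\rceil\le2/\sigma^2$, the last possibly shorter. Suppose that $m=m_k$ on block $k$, with $\|m_k\|\le2\sigma\le1/2$. Then $v_{1:T}\le8\sigma T/n\le V$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw $m_k\sim\mathcal N(0,\sigma^2I/d)$ independently, and let $y$ have covariance $I/d$ under $P_t$. With $\omega=\sigma/10$, define the fixed function
\[
\psi(\theta)=-\frac\epsilon2\,\omega^s\sum_k\big(1-\|\theta-m_k\|^2/\omega^2\big)_+^2.
\]
Call $(m_k)$ \emph{admissible} if all norms are at most $2\sigma$ and all pairwise distances exceed $2\omega$. In that case the wells are disjoint, $\|\nabla\psi\|\le\epsilon\omega^{s-1}$, and $\nabla\psi$ is $4\omega^{s-2}$-Lipschitz. Hence $\D$ is $\epsilon$-sensitive, and $\nabla\psi$ is $(s-1)$-H\"older with constant $4$. The environment thus has all the stated properties. Also, \eqref{eq:excess} is nonnegative, since each $m_k$ minimizes $\psi$.

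We use a small-ball bound. If $Y$ is Gaussian with any mean and covariance $\tau^2I/d$, then
\begin{equation}\label{eq:ball}
\Pr(\|Y\|\le\lambda)\le e^{d/2}\,\E e^{-d\|Y\|^2/(2\lambda^2)}\le(\sqrt e\,\lambda/\tau)^d.
\end{equation}
This gives $\Pr(\|m_j-m_k\|\le2\omega)\le2^{-d}$ for $j\ne k$. The Chernoff bound for $\chi^2_d$ gives $\Pr(\|m_k\|>2\sigma)\le(4e^{-3})^{d/2}\le2^{-d}$.

Draw in advance one sample from each $P_t$, the mixture coins, and the algorithm's random seed. Let $\theta_t^0$ be the models the algorithm would deploy if every reported $y'$ were zero. They are functions of these draws. Given the draws, $m_k$ is Gaussian with isotropic covariance at least
\[
(d/\sigma^2+4dn)^{-1}I\succeq\sigma^2I/(9d).
\]
By \eqref{eq:ball}, $\Pr(\|\theta_t^0-m_k\|\le\omega)\le(0.3\sqrt e)^d\le2^{-d}$ for all $t$ and $k$.

So, with probability at least $1-3T^22^{-d}\ge1/2$, the sequence $(m_k)$ is admissible and no $\theta_t^0$ lies in a well. On this event, induction gives $\theta_t=\theta_t^0$ for all $t$, and \eqref{eq:excess} is at least $\epsilon\omega^s/4$ in every round. Averaging over admissible sequences, one of them has
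\[
\Reg\ge\epsilon T\omega^s/8\ge c\,\epsilon\,T/B^s.
\]
\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $\psi=0$, fix a unit vector $b$, and let $y$ have covariance $bb^\top$ under $P_t$.

For the first claim, let $m_k=\pm\sigma b$ with independent fair signs. Even if one sample from every $P_t$ is revealed, the KL divergence between the two signs of a block is at most $8n\sigma^2\le16$. By the Bretagnolle--Huber inequality, any guess of that sign is wrong with probability at least $e^{-16}/4$. Apply this to the sign of $\ip{\theta_t}b$. A wrong sign costs at least $\sigma^2/2$, so the average regret is at least $cT/B^2$.

For the second claim, put $n'=\lfloor T/(8H)\rfloor\ge T/(16H)$ and $\lambda=V/(64H)$. Let $m$ alternate between $\lambda b$ and $-\lambda b$ every $n'$ rounds. The drift is at most $4\lambda T/n'\le V$. There are at least $3H$ disjoint periods of length $2n'$, and in expectation the model is constant on at least $2H$ of them. Each such period costs at least $n'\lambda^2$. Hence
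\[
\Reg\ge2Hn'\lambda^2\ge cTV^2/H^2.
\]
\qed

\end{document}
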